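# Concentration of Gossip Opinions over Block Models with Bounded Expected Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the gossip model with stubborn agents over degree-corrected stochastic block models whose expected degrees among regular agents lie in a fixed compact subset of $(1,\infty)$. In this regime the expected graph can mispredict final opinions by a constant. The number of communities is arbitrary. We assume that link probabilities are polylogarithmically small, that linked communities share at least polylogarithmically many edges on average, and that every community is connected to stubborn agents in the expected graph. No spectral gap is assumed. We prove that the histogram of expected final opinions in each community concentrates around a law defined on a multitype Galton–Watson tree. We then suppose, in addition, that links to stubborn agents are rare and that linked communities have, on average, nearly equal degree distributions. In this case the expected, time-averaged and stationary opinions of almost all agents connected to a stubborn agent concentrate around the solution over a deterministic *effective graph*. This graph discounts each expected link by a factor given by tree conductances. For equal degree distributions the factor has a closed form, which in the Poisson case vanishes cubically at mean degree one.

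## 1. Introduction

A random graph model is useful for predicting opinions if the outcome depends on the model and not on the network drawn from it. Xing and Johansson [1] proved such a statement for the gossip model with stubborn agents, with the expected graph as the predictor. Their conditions require expected degrees of order at least $\log n$ and strong stubborn influence. This leaves open the case of a large population in which each person has a few contacts and only a small minority hears a stubborn source directly. There the predictor itself has to change.

**Example 1.1.** Two communities of $m$ agents have mean degrees $c_1,c_2>1$ and share $m^{3/4}$ links on average. A stubborn agent with opinion $1$ has $m^{1/2}$ expected links into the first community. Another, with opinion $0$, has $99m^{1/2}$ expected links into the second. As $m\to\infty$, the expected graph predicts consensus at $0.01$ for all $c_1,c_2$. Almost all agents connected to a stubborn agent do nearly agree. But their common opinion exceeds $0.99$ if $c_2$ is a constant close enough to $1$ (Section 5).

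### 1.1. Related Work

Acemoğlu, Como, Fagnani and Ozdaglar [2] represented expected final opinions by hitting probabilities. Conditions for consensus and polarization appear in [2, 3]. Approximation by averaged networks was developed in [1], in [4] for the Friedkin–Johnsen model, and in [5] for directed block models with diverging degrees.

For bounded degrees, Fraiman, Lin and Olvera-Cravioto [6] obtain a tree limit for a directed model in which agents give fixed positive weight to external signals. That weight makes opinions local. When stubborn links are rare, an opinion depends on walks far longer than the radius up to which the graph is a tree, so local convergence does not determine it. Cavity equations for grounded Laplacians of sparse block models are compared with simulations in [7]. Hermon, Šarković and Sousi [8] find the order of the relaxation time for boundedly many communities with minimum degree three. Predicting opinions requires the constants as well.

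In physics, the mean-field conductivity exponent $3$ goes back to de Gennes [9] and to Straley's tree calculation [10]. Our closed formula is a version of Foster's resistance identity [11], and is related to the speed formula of Lyons, Pemantle and Peres [12]. The new point is that these tree quantities govern the Dirichlet problem on the finite graph.

Several known ideas enter the proofs. Regularized correctors and their variance estimates come from stochastic homogenization [13], and Caccioppoli inequalities and logarithmic test functions from elliptic theory [14]. We also use sprinkling, sampling of edges with small effective resistance [15], and exposure of the graph along a walk, as in [16].

### 1.2. Contribution

We treat supercritical block models with bounded expected degrees and polylogarithmically large links between communities (Assumption 4.1).

- The opinion histogram of every community concentrates around a tree law, regardless of the number and arrangement of communities (Theorem 4.2).
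- If stubborn links are rare and degree distributions vary slowly (Assumption 4.3), an effective graph replaces the expected graph (Theorem 4.4). Its weights have a closed form between communities with equal degree distributions (Proposition 4.5).
- Under the same assumptions, the effective graph predicts time averages and single stationary snapshots (Theorem 4.6).

### 1.3. Outline

Sections 2 and 3 give the model and the problems. Section 4 states the results, Section 5 applies them, and Section 6 concludes. The appendices contain the proofs.

### Notation

Constants $C$ may change from line to line. They, and the meaning of "large $n$", depend only on $\gamma$ and $\Delta$ in Assumption 4.1. We write $\|\cdot\|$ for Euclidean and spectral norms and $W_1$ for the Wasserstein distance on $\mathbb R$.

## 2. Preliminaries

### 2.1. Random Graph Model

We add stubborn agents to the degree-corrected block model [17].

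**Definition 2.1.** The $n$ agents $V=V_{\rm r}\cup V_{\rm s}$ are partitioned into communities $V_a$ of sizes $m_a$, each either regular or stubborn. Put $n_{\rm r}=|V_{\rm r}|$. All agents of a stubborn community $a$ hold the opinion $z_a\in[0,1]$. Agents have weights $\omega_i>0$ with $\sum_{i\in V_a}\omega_i=m_a$, and $\omega_i=1$ on $V_{\rm s}$. In the graph $G$, distinct agents $i\in V_a$ and $j\in V_b$ are linked independently with probability
$$\psi_{ij}=\omega_i\omega_jp_{ab}.$$
Here $p$ is symmetric and vanishes when both communities are stubborn.

For regular $a$ and $i\in V_a$, put
$$c_{ab}=m_bp_{ab},\quad c_a=\sum_{b\text{ regular}}c_{ab},\quad s_a=\sum_{b\text{ stubborn}}c_{ab},\quad d_i=\omega_ic_a .$$
Thus $d_i$ is the expected number of regular neighbors of $i$, up to the missing self-loop. Let $w_{ab}=m_am_bp_{ab}$. A *bond* is a pair $\alpha=\{a,b\}$ of distinct communities with $w_\alpha>0$.

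### 2.2. Gossip Model with Stubborn Agents

Initial opinions lie in $[0,1]$. At each step a uniform edge is selected, and each regular endpoint moves to the average of the two endpoint opinions. Write $X(t)$ for the opinions and $S(t)=t^{-1}\sum_{l<t}X(l)$.

A *cluster* is a component of the subgraph induced by $V_{\rm r}$. It is *anchored* if it has an edge to $V_{\rm s}$, and *free* otherwise. Let $\mathcal A$ be the union of the anchored clusters.

**Proposition 2.2** ([2, 18]). *Given $G$, the opinions on $\mathcal A$ converge in law to a unique stationary distribution, and $S(t)$ converges on $\mathcal A$ almost surely to its mean $x$. With $x=z$ on $V_{\rm s}$, this mean solves $\sum_{j\sim i}(x_j-x_i)=0$ for $i\in\mathcal A$.*

Free clusters never hear a stubborn agent, and we set $x=0$ on them. Then $x_i$ is the expected opinion of the first stubborn agent hit by simple random walk from $i$, counted as $0$ if none is hit.

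### 2.3. Tree Opinions and the Effective Graph

**Definition 2.3 (Tree opinion).** The vertices of the tree $\mathcal T_a$ are labeled by agents, and the root label is uniform in $V_a$. A vertex with regular label $i$ has $\mathrm{Poisson}(\psi_{ij})$ children labeled $j$, independently for all $j\in V$, including $j=i$. Vertices with stubborn labels are leaves. Given the tree, let $\xi_a$ be the expected opinion of the first stubborn leaf hit by simple random walk from the root, counted as $0$ if none is hit.

**Definition 2.4 (Effective graph).** For regular $a$, let $\mu_a$ be the law of $d_i$ when $i\in V_a$ is drawn with probability $\omega_i/m_a$. Let $\mathcal S_a$ be the single-type Galton–Watson tree whose offspring law is Poisson with a $\mu_a$-distributed mean. Let $\mathcal C_a$ be its effective conductance from the root to infinity, with unit edges. For stubborn $a$ put $\mathcal C_a=\infty$. Using independent trees, define
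$$\kappa_{ab}=\mathbb E\,\frac1{1+1/\mathcal C_a+1/\mathcal C_b'}.$$
The *effective graph* has weights $\kappa_{ab}w_{ab}$. Its opinion vector $\tilde x$ equals $z$ on stubborn communities and solves
$$\sum_b\kappa_{ab}w_{ab}(\tilde x_b-\tilde x_a)=0\qquad\text{for regular }a.\tag{2.1}$$
We write $\tilde x_i=\tilde x_a$ for $i\in V_a$.

The expected-graph prediction of [1] is the solution of (2.1) with $\kappa\equiv1$.

## 3. Problem Formulation

At bounded degree the neighborhood of an agent does not average out, so concentration is in doubt.

**Problem 1.** Does the histogram of $x$ concentrate, even if stubborn influence is weak?

Example 1.1 shows that the expected graph can miss the limit.

**Problem 2.** Find a deterministic weighted graph that predicts $x$.

Expected opinions cannot be observed directly.

**Problem 3.** Does the same graph predict $S(t)$ and $X(t)$?

Theorems 4.2, 4.4 and 4.6 address these problems in turn.

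## 4. Main Results

### 4.1. Concentration of Expected Final Opinions

**Assumption 4.1.** There are constants $\gamma,\Delta>0$ and a number $\rho=\rho_n$ such that:

1. $1+\gamma\le d_i\le\Delta$ and $s_a\le\Delta$ for all regular $i$ and $a$.
2. $p_{ab}\le\rho$ for all $a,b$, and $w_\alpha\ge1/\rho$ for every bond.
3. Every regular community is joined to a stubborn one by a path of bonds.
4. $\rho\le(\log n)^{-6000}$.

**Remark.** No numerical exponent in this paper is optimized. Some growth of $w_\alpha$ is needed, since a bond of bounded weight is absent with probability bounded away from zero. The number and relative sizes of the communities are otherwise unrestricted, and a community need not have internal links.

**Theorem 4.2 (Concentration of opinion histograms).** *Under Assumption 4.1, for large $n$, every regular community $a$ and every integer $r\ge1$,*
$$\mathbb E\Big|\frac1{m_a}\sum_{i\in V_a}x_i^r-\mathbb E\xi_a^r\Big|\le C_r\,\rho^{1/200},$$
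*where $C_r$ depends only on $r,\gamma,\Delta$. Hence, for continuous $F$, the difference $m_a^{-1}\sum_{i\in V_a}F(x_i)-\mathbb EF(\xi_a)$ tends to zero in mean, uniformly in $a$.*

*Proof.* See Appendix B.

The limit becomes explicit under one more condition.

**Assumption 4.3.** For every regular $a$, $\ s_a\le\rho$ and $\sum_{b\text{ regular}}c_{ab}W_1(\mu_a,\mu_b)\le\rho$.

This covers weakly linked communities with unrelated degree distributions. It also covers spatial networks, where neighboring communities are strongly linked and degrees change gradually.

**Theorem 4.4 (Concentration around the effective graph).** *Under Assumptions 4.1 and 4.3, for large $n$, with probability at least $1-1/n$ every regular community has at least $m_a/C$ anchored agents, and*
$$\frac1{n_{\rm r}}\sum_{i\in\mathcal A}(x_i-\tilde x_i)^2\le3\rho^{1/100}.$$

*Proof.* See Appendix D.

**Proposition 4.5 (Closed form).** *Suppose Assumption 4.1(1) holds. Let $q_a$ be the extinction probability of $\mathcal S_a$, and let $\theta_a=m_a^{-1}\sum_{i\in V_a}(1-e^{-d_i(1-q_a)})$. If $\mu_b=\mu_a$, then*
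$$\kappa_{ab}=1-q_a^2-2\theta_a/c_a .$$
*In particular, if $d_i\equiv c$ and $\theta=\theta(c)>0$ solves $\theta=1-e^{-c\theta}$, the factor is*
$$\kappa(c)=\theta\,(2-\theta-2/c),\qquad\text{and}\qquad\kappa(c)\sim\tfrac43(c-1)^3\ \text{ as }c\downarrow1 .$$

*Proof.* See Appendix C.

**Remark.** In an isolated community with these degrees, the giant component has asymptotically $c_a(1-q_a^2)/2$ edges and $\theta_a$ vertices per agent. So the factor is the number of independent cycles per edge. For example, $\kappa(2)\approx0.16$ and $\kappa(3)\approx0.37$.

### 4.2. Concentration of Time-Averaged and Stationary Opinions

**Theorem 4.6.** *Under Assumptions 4.1 and 4.3, for large $n$, with probability at least $1-1/n$ the graph is such that*
$$\lim_{t\to\infty}\frac1{n_{\rm r}}\sum_{i\in\mathcal A}(S_i(t)-\tilde x_i)^2\le3\rho^{1/100}\quad\text{a.s.},$$
$$\lim_{t\to\infty}\frac1{n_{\rm r}}\sum_{i\in\mathcal A}\mathbb E\big[(X_i(t)-\tilde x_i)^2\mid G\big]\le4\rho^{1/100}.$$

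*Proof.* See Appendix E.

**Remark.** The proofs share one mechanism. We smooth a candidate profile by a short random walk, which sees only a tree. If the resulting mean currents between communities nearly satisfy Kirchhoff's law, then the smoothed profile is close to $x$ at every anchored agent (Lemma A.5). This step loses only powers of $\log n$, however long the walk takes to reach a stubborn agent.

## 5. Examples

Let $\omega\equiv1$, let regular communities have size $m\to\infty$, and let stubborn communities be single agents. Both assumptions then hold below, with $\rho$ a negative power of $m$. Write $\kappa_{\rm s}(c)=\mathbb E[\mathcal C/(1+\mathcal C)]$ for the factor of a stubborn link at mean degree $c$. A finite tree has $\mathcal C=0$, so
$$\kappa_{\rm s}(c)\le\theta(c),\qquad\kappa(c)\le\theta(c)\,\kappa_{\rm s}(c).$$

**Consensus.** In Example 1.1 both entries of $\tilde x$ tend to $\kappa_{\rm s}(c_1)/(\kappa_{\rm s}(c_1)+99\kappa_{\rm s}(c_2))$. This value tends to $1$ as $c_2\downarrow1$.

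**Polarization.** Two communities of mean degree $c$ share $w$ expected links. Each has $u$ expected links to its own stubborn agent, with opinions $0$ and $1$, where $u,w\asymp m^{1/2}$. The expected graph predicts the opinion gap $u/(u+2w)$. The true gap is asymptotically
$$\frac{u}{u+2w\,\kappa(c)/\kappa_{\rm s}(c)}\ \ge\ \frac u{u+2w\,\theta(c)}.$$
So the expected graph underestimates polarization at every $c>1$.

**Dissensus.** Place $K=\lfloor m^{1/2}\rfloor$ communities on a line, with $c_{a,a+1}=c(a/K)/2$ for a Lipschitz function $c>1$. At the ends put $c_{11}=c(0)/2$ and $c_{KK}=c(1)/2$, and attach opinions $0$ and $1$ with $s_1=s_K=K^{-1/2}$. By the series law and (C.1),
$$\tilde x_a=\frac{\int_0^{a/K}\sigma(c(t))^{-1}dt}{\int_0^1\sigma(c(t))^{-1}dt}+o(1),\qquad\sigma(c)=c\,\kappa(c).$$
The expected graph would give $\sigma(c)=c$. The true conductivity has the cubic onset predicted in [9, 10].

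## 6. Conclusion

In supercritical block models with large bonds, opinion histograms concentrate at bounded expected degree. With rare stubborn links and slowly varying degree distributions, opinions follow an effective graph that records the internal structure of each community. Heavy-tailed degrees and degrees tending to the critical value are not covered.

## Appendix A. Auxiliary Concentration Results

Let $n$ be large and put
$$L=\log n,\qquad D=\lceil L^3\rceil,\qquad\varepsilon=\rho^{1/50},\qquad T=1/\varepsilon .$$
This appendix uses Assumption 4.1(1)–(3), and from (4) only the consequence $\varepsilon\le L^{-110}$. Thus $D\le T$, $\Delta^{-1}\le\omega_i\le\Delta$, $\psi_{ij}\le C\rho$, and $n\ge m_a\ge1/(\Delta\rho)$ for regular $a$.

**Lemma A.1.** *(i)* ([19, Theorem 1.1]) *Suppose independent positive semidefinite $d\times d$ matrices have norms at most $r$, and their sum has mean $I$. Then the sum is $\succeq I/2$ with probability at least $1-de^{-1/(8r)}$.*

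*(ii)* ([20, Theorem 4.2], applied to the Hermitian dilation) *Let $\Xi$ be a bounded centered $d_1\times d_2$ matrix function of independent variables. Let $\Xi_e$ be its change when variable $e$ is resampled, and let $\mathbb E'$ average over the resampling. Put*
$$v=\max\Big\{\Big\|\sum_e\mathbb E'\Xi_e^{\top}\Xi_e\Big\|,\Big\|\sum_e\mathbb E'\Xi_e\Xi_e^{\top}\Big\|\Big\}.$$
*Then $\mathbb E\|\Xi\|^{2p}\le(2p)^p(d_1+d_2)\,\mathbb Ev^p$ for integers $p\ge1$.*

Orient all bonds and all pairs $e=(i,j)$ of agents, consistently. Write $e\in\alpha$ if $e$ joins the two communities of $\alpha$. Let $A_e$ be the edge indicator, $\nabla_eu=u_i-u_j$, and
$$\mathcal E(u,v)=\sum_eA_e\nabla_eu\,\nabla_ev,\qquad\mathcal E(u)=\mathcal E(u,u).$$
Let $\mathbf b_e$ be the restriction of $1_i-1_j$ to $V_{\rm r}$, and let $M=\sum_eA_e\mathbf b_e\mathbf b_e^\top$.

A *block function* is constant on communities. A *test function* is a block function that vanishes on $V_{\rm s}$. For block functions put $\bar{\mathcal E}(y)=\sum_\alpha w_\alpha(\nabla_\alpha y)^2$. By Assumption 4.1(3), test functions satisfy $\max y^2\le n\bar{\mathcal E}(y)$. Write $Y_e=y_i^2+y_j^2$ and $Y_\alpha=y_a^2+y_b^2$. For either endpoint $i$ of $e$,
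$$Y_e\le3y_i^2+2(\nabla_ey)^2.\tag{A.1}$$
For a vector $F$ indexed by bonds, define the norm
$$\|F\|_\star^2=\sup_{y\text{ test}}\ \frac{\sum_\alpha w_\alpha Y_\alpha F_\alpha^2}{\bar{\mathcal E}(y)}.$$
Call $F$ *balanced* if $\sum_\alpha w_\alpha F_\alpha\nabla_\alpha y=0$ for all test functions $y$.

Let $\Omega$ be the event that regular agents have degrees at most $D$ and each bond carries at most $2w_\alpha$ edges. Chernoff bounds give $\mathbb P(\Omega^c)\le e^{-L^3/4}$. On $\Omega$, $\mathcal E\le2\bar{\mathcal E}$ for block functions.

**Lemma A.2.** *(i) Let a block function $f$ with values in $[0,1]$ be harmonic at regular communities for symmetric weights $\sigma_{ab}\ge0$. Then every test function satisfies*
$$\sum_{\{a,b\}}\sigma_{ab}(y_a^2+y_b^2)(f_a-f_b)^2\le8\sum_{\{a,b\}}\sigma_{ab}(y_a-y_b)^2 .$$

*(ii) If $W$ is substochastic and reversible for $\pi$, and $\nu\ge0$, then for every $y$,*
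$$\sum_i\pi_iy_i^2(W^l\nu)_i\le2\sum_i\pi_iy_i^2\nu_i+2l^2\max\nu\sum_{i,j}\pi_iW_{ij}(y_i-y_j)^2 .$$

*Proof.* We have
$$\nabla(y^2f)=\tfrac12Y\nabla f+\tfrac12(f_a+f_b)\nabla(y^2),\qquad|\nabla(y^2)|\le\sqrt{2Y}\,|\nabla y|.\tag{A.2}$$
For (i), insert this in $\sum\sigma\nabla f\,\nabla(y^2f)=0$ and apply Cauchy–Schwarz. For (ii), along a path $i_0,\dots,i_l$ use $y_{i_0}^2\le2y_{i_l}^2+2l\sum_k(y_{i_{k+1}}-y_{i_k})^2$. Then sum over paths, using $\pi W\le\pi$. ∎

**Lemma A.3 (Poincaré inequality).** *With probability at least $1-n^{-2}$, $\Omega$ and the following statements hold. Each regular community has at least $m_a/C$ anchored agents. Free clusters have at most $L^3$ agents. Every $u$ vanishing on $V_{\rm s}$ can be shifted by a constant on each free cluster so that, for some test function $y$,*
$$\|u-y\|^2+\bar{\mathcal E}(y)\le L^{25}\mathcal E(u).$$

*Proof.* Put $\delta=L^{-2}$ and $N=\lceil L^4\rceil$. Write $G=G_1\cup G_2$ with independent graphs, where $G_2$ has link probabilities $\delta\psi_e$. Those of $G_1$ lie in $[(1-\delta)\psi_e,\psi_e]$. Call a cluster of $G_1$ *small* if it has fewer than $N$ agents. Let $B$ be the union of the other clusters, and $B_a=B\cap V_a$. Each of Steps 1–3 fails with probability $O(n^{-3})$.

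*Step 1: $B$ is dense.* Delete any $L^7$ or fewer agents. Explore the $G_1$-cluster $\mathcal K$ of a remaining agent one vertex at a time, until it is exhausted or $N$ agents are found. Given the past, the number $\eta$ of new neighbors at a step is a sum of independent Bernoulli variables. Its mean is at least $(1-\delta)(1+\gamma)-CL^7\rho\ge1+\gamma/2$. So for constants $\lambda,\lambda'>0$,
$$\mathbb E[e^{-\lambda(\eta-1)}\mid\text{past}]\le e^{\lambda-(1+\gamma/2)(1-e^{-\lambda})}=e^{-\lambda'}.$$
On exhaustion, the increments $\eta-1$ sum to $-1$. Optional stopping gives
$$\mathbb E\big[e^{\lambda+\lambda'|\mathcal K|};\ |\mathcal K|<N\big]\le1 .$$
By a union bound, all small clusters have at most $CL$ agents.

Next sample $k=\lceil L^2\rceil$ independent uniform agents of $V_a$. Given that the previous ones lie in small clusters, the next does so with probability at most $L^7/m_a+e^{-\lambda}\le1-2\beta$, for a constant $\beta>0$. Hence $\mathbb E(1-|B_a|/m_a)^k\le(1-2\beta)^k$. By Markov's inequality, $|B_a|\ge\beta m_a$ for all $a$.

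Condition from now on on such a $G_1$, with regular agents of degree at most $D$.

*Step 2: the complement of $B$.* Contract each small cluster to a node. Among these nodes, $G_2$ has independent edges and expected degrees at most $C/L$. By Cayley's formula, the expected number of $k$-node trees through a given node is at most $e^k(C/L)^{k-1}$. Taking $k=\lceil L\rceil$ shows that the components of $G[V_{\rm r}\setminus B]$ have at most $CL^2$ agents.

*Step 3: sprinkling on $B$.* Partition $B$ into $G_1$-connected pieces with sizes in $[N,2DN]$. To do so, repeatedly cut a minimal subtree of size at least $N$ from a rooted spanning tree, and attach the remainder to an adjacent piece.

Consider functions $v$ on $B\cup V_{\rm s}$ that are constant on pieces and zero on $V_{\rm s}$. Let $\bar v$ be the test function given by the means of $v$ on the sets $B_a$. Put
$$\mathcal H(v)=\|v-\bar v\|_B^2+\bar{\mathcal E}(\bar v),\qquad\mathcal F(v)=\sum_{e\subset B\cup V_{\rm s}}\psi_e(\nabla_ev)^2 .$$
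The mean of $(v_i-v_j)^2$ over $B_a\times B_b$ is the sum of the two variances and $(\bar v_a-\bar v_b)^2$. Since $c_a\ge1$, it follows that $\mathcal F\ge(\beta/\Delta)^2\mathcal H$.

Every piece contains an agent at which $(v-\bar v)^2\le\mathcal H/N$. Across a pair with $\psi_e>0$, the function $\bar v$ changes by at most $\sqrt{\rho\mathcal H}$. Thus, for such pairs in $B\cup V_{\rm s}$,
$$|\nabla_ev|\le\big(2N^{-1/2}+(4DN+1)\sqrt\rho\big)\sqrt{\mathcal H}\le3\sqrt{\mathcal H/N}.$$
So $(\nabla_ev)^2\le CL^{-2}\,\delta\mathcal F(v)$. Apply Lemma A.1(i) in the inner product $\delta\mathcal F$. Simultaneously for all $v$,
$$\mathcal H(v)\le CL^2\sum_{e\in G_2,\ e\subset B\cup V_{\rm s}}(\nabla_ev)^2.\tag{A.3}$$

*Step 4: arbitrary $u$.* Work on $\Omega$. On each piece, let $v$ equal the value of $u$ at one of its agents. Summing along paths gives $\|u-v\|_B^2\le(2DN)^2\mathcal E(u)$. The sum in (A.3) is at most $2\mathcal E(u)+4D\|u-v\|_B^2$. With $y=\bar v$ we obtain
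$$\|u-y\|_B^2+\bar{\mathcal E}(y)+\mathcal E(u-y)\le CL^{19}\mathcal E(u).$$
Applied to the indicator of a free cluster, this shows that $B\subset\mathcal A$. Steps 1 and 2 now give the claims on anchored agents and free clusters.

Each component $F$ of $G[V_{\rm r}\setminus B]$ either has a neighbor $o\in B\cup V_{\rm s}$ or is a free cluster. In the second case, shift $u$ on $F$ so that $u=y$ at some $o\in F$. In both cases
$$\|u-y\|_F^2\le2|F|(u_o-y_o)^2+2|F|^2\sum_{e\text{ meeting }F}A_e(\nabla_e(u-y))^2.$$
Each $o\in B$ is used at most $D$ times. So the sum over $F$ is at most $CL^{24}\mathcal E(u)$. ∎

**Smoothing a profile.** A *profile* is a block function $f$ with values in $[0,1]$, equal to $z$ on $V_{\rm s}$, such that $H:=1+\|\nabla f\|_\star\le CT$.

The *$\varepsilon$-walk* crosses each incident edge at rate $1$. It stops at rate $\varepsilon$, or on reaching $V_{\rm s}$. Let $Z_i$ be its final position when started at $i$, and put
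$$\phi_i=\mathbb E[f(Z_i)\mid G],\qquad h=\phi-f,\qquad Q_i=\mathbb E[(f(Z_i)-f_i)^2\mid G].$$
Then $h_i^2\le Q_i\le1$. First-step analysis gives
$$\mathcal E(\phi,u)=-\varepsilon\langle h,u\rangle\qquad\text{whenever }u=0\text{ on }V_{\rm s}.\tag{A.4}$$
Define the current and the second moment on a bond by
$$J_\alpha=\frac1{w_\alpha}\sum_{e\in\alpha}A_e\nabla_e\phi,\qquad\bar Q_\alpha^2=\frac1{w_\alpha}\mathbb E\sum_{e=(i,j)\in\alpha}A_e(Q_i+Q_j).$$

**Lemma A.4 (Concentration of currents).** *For every profile, $\|\bar Q\|_\star\le CT^5$. With probability at least $1-n^{-2}$, $\|J-\mathbb EJ\|_\star\le C\sqrt\rho\,T^8$.*

*Proof.* Work first on $\Omega$, and let $y$ be a test function. Put $W=I-M/D$ and $R=(M+\varepsilon I)^{-1}$. The $\varepsilon$-walk is the chain $W$, absorbed on $V_{\rm s}$, run for an independent geometric number $k$ of steps with mean $DT\le T^2$. In particular, $R=T\,\mathbb E_kW^k$.

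Let $\Gamma_i=D^{-1}\sum_{j\sim i}(f_i-f_j)^2\le1$. Then $\sum_iy_i^2\Gamma_i\le2H^2\bar{\mathcal E}(y)$, and Cauchy–Schwarz gives $Q\le\mathbb E_k[k\sum_{l<k}W^l\Gamma]$. By Lemma A.2(ii), $\sum_iy_i^2Q_i\le CT^8\bar{\mathcal E}(y)$. With $r_e=A_e+\psi_e$, (A.1) then yields
$$\sum_{e=(i,j)}r_eY_e(Q_i+Q_j)\le CT^9\bar{\mathcal E}(y).\tag{A.5}$$
Off $\Omega$ the left side is at most $Cn^3\bar{\mathcal E}(y)$. Taking expectations proves the first claim.

*Effect of one edge.* If $A_e$ is flipped, then (A.4) shows that the new function $\phi'$ satisfies $\phi'-\phi=\pm(\nabla_e\phi')R\mathbf b_e$. Exchanging the two graphs in this identity gives $|\nabla_e\phi'|\le3T|\nabla_e\phi|$. So the change $\delta_{e\alpha}$ of $w_\alpha J_\alpha$ obeys
$$|\delta_{e\alpha}|\le3T|\nabla_e\phi|\,k_{e\alpha},\qquad k_{e\alpha}=1_{e\in\alpha}+\sum_{e'\in\alpha}A_{e'}\sum_{i\in e,\,j\in e'}R_{ij},$$
where $i,j$ range over regular endpoints. On $\Omega$, $\sum_\alpha k_{e\alpha}\le1+2DT\le3T^2$.

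For regular $i$ put $\nu_i=\sum_{e\ni i}r_e(\nabla_e\phi)^2\le2T$. Since $(\nabla_e\phi)^2\le3((\nabla_ef)^2+Q_i+Q_j)$, (A.5) gives $\sum_iy_i^2\nu_i\le CT^9\bar{\mathcal E}(y)$. Lemma A.2(ii) then gives $\sum_iy_i^2(R\nu)_i\le CT^{10}\bar{\mathcal E}(y)$.

Set $v_\alpha=\sum_er_e|\delta_{e\alpha}|\sum_{\alpha'}|\delta_{e\alpha'}|$. Using (A.1) and $R\nu\le2T^2$,
$$\sum_\alpha Y_\alpha v_\alpha\le CT^4\Big(\sum_iy_i^2\nu_i+\sum_j(R\nu)_j\sum_{e'\ni j}A_{e'}Y_{e'}\Big)\le CT^{15}\bar{\mathcal E}(y).\tag{A.6}$$

*Uniformity in $y$.* Let $\bar M$ be the matrix of $\bar{\mathcal E}$ on test functions, and let $\tau_a$ be column $a$ of $\bar M^{-1/2}$. For each bond $\alpha$ and regular endpoint $a$, give the matrix $\Xi$ the row $\sqrt{w_\alpha}(J-\mathbb EJ)_\alpha\tau_a^\top$. Then $\|\Xi\|=\|J-\mathbb EJ\|_\star$.

Resampling flips $A_e$ with probability at most $r_e$, and $1/w_\alpha\le\rho$. So on $\Omega$, (A.6) bounds the first norm in Lemma A.1(ii) by $C\rho T^{15}$. For the second norm, Cauchy–Schwarz gives, for every vector $\mathbf u$,
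$$\sum_e\mathbb E'\|\Xi_e^\top\mathbf u\|^2\le2\rho\sum_{(\alpha,a)}v_\alpha\|\tau_a\|^2\mathbf u_{\alpha,a}^2 .$$
Here $v_\alpha\|\tau_a\|^2=\sup_yv_\alpha y_a^2/\bar{\mathcal E}(y)\le CT^{15}$, again by (A.6).

Thus $v\le C\rho T^{15}$ on $\Omega$, while $v\le n^{10}$ always. Lemma A.1(ii) with $p=\lceil L\rceil$ gives $(\mathbb E\|\Xi\|^{2p})^{1/p}\le CL\rho T^{15}$. Markov's inequality finishes the proof. ∎

**Lemma A.5 (Entrywise approximation).** *Let $f$ be a profile. Suppose a balanced vector $I$ satisfies $\|\mathbb EJ-I\|_\star\le C\min\{\sqrt\varepsilon,1/H\}$. Then, with probability at least $1-2n^{-2}$, the event of Lemma A.3 holds and*
$$\max_{i\in\mathcal A}|x_i-\phi_i|\le\varepsilon^{1/4}.$$

*Proof.* Work on the events of Lemmas A.3 and A.4, so that $\eta:=\|J-I\|_\star\le C\min\{\sqrt\varepsilon,1/H\}$. For test functions $u$ we have $\mathcal E(\phi,u)=\sum_\alpha w_\alpha(J-I)_\alpha\nabla_\alpha u$. By (A.2) and Cauchy–Schwarz,
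$$|\mathcal E(\phi,y^2)|\le2\eta\bar{\mathcal E}(y),\qquad|\mathcal E(\phi,y^2f)|\le2\eta H\bar{\mathcal E}(y).\tag{A.7}$$
Also $\mathcal E(\phi,y^2\phi)=\mathcal E(y\phi)-\sum_eA_e\phi_i\phi_j(\nabla_ey)^2\ge-\mathcal E(y)$. So (A.4) with $u=y^2h$ gives
$$\varepsilon\|yh\|^2=\mathcal E(\phi,y^2f)-\mathcal E(\phi,y^2\phi)\le C\bar{\mathcal E}(y).\tag{A.8}$$

Fix $i\in\mathcal A$. Let $g$ be the Green function: it is supported on $\mathcal A$, and $\mathcal E(g,u)=u_i$ for all $u$ vanishing on $V_{\rm s}$. Then $0\le g\le g_i\le n$, and $x_i-\phi_i=\varepsilon\langle h,g\rangle$ by (A.4).

Put $\chi=\sqrt{g+n^{-4}}-n^{-2}$, so that $|\langle h,g-\chi^2\rangle|\le1$. The inequality $(\sqrt s-\sqrt t)^2\le\frac14(s-t)\log(s/t)$ gives
$$\mathcal E(\chi)\le\tfrac14\mathcal E\big(g,\log(1+n^4g)\big)=\tfrac14\log(1+n^4g_i)\le2L .$$
By Lemma A.3, after shifting $\chi$ on free clusters, some test function satisfies $\|\chi-y\|^2+\bar{\mathcal E}(y)\le2L^{26}$. The shift preserves $\langle h,\chi^2\rangle$, because $\chi$ is constant on each free cluster and $h$ sums to zero there by (A.4).

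Expand $\chi^2=y^2+2y(\chi-y)+(\chi-y)^2$. By (A.4), (A.7) and (A.8),
$$|x_i-\phi_i|\le\varepsilon+|\mathcal E(\phi,y^2)|+2\varepsilon\|yh\|\|\chi-y\|+\varepsilon\|\chi-y\|^2\le C\sqrt\varepsilon L^{26}\le\varepsilon^{1/4}.\qquad∎$$

An *exploration* starts from one agent or two distinct agents, possibly joined by a forced edge. It repeatedly *opens* a discovered regular agent, revealing its neighbors. It can also be run on independent trees as in Definition 2.3 with these root labels, with the roots joined if the edge is forced.

**Lemma A.6 (Coupling).** *Let $\ell\ge1$. If on the trees there are at least $k$ openings with probability at most $Ce^{-k/\ell}$, then the two explorations can be coupled to agree except with probability $C\rho\ell^2$.*

*Proof.* Let $U_k$ be the set discovered before the $k$th opening, which opens $i$. For $j\notin U_k$, couple $\mathrm{Bernoulli}(\psi_{ij})$ with $\mathrm{Poisson}(\psi_{ij})$. This fails with probability at most $\sum_j\psi_{ij}^2\le C\rho$. A new edge or child with label in $U_k$ has probability at most $C\rho|U_k|$. On the trees, $\mathbb E|U_k|^2\le Ck^2$. By Cauchy–Schwarz, the total failure probability is at most $C\rho\sum_kke^{-k/(2\ell)}$. ∎

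An $\varepsilon$-walk opens each regular vertex at its first visit. On all trees in this paper, that vertex has conditional mean degree at most $C$. By Jensen's inequality, the walk stops there before moving with probability at least $\varepsilon/C$. Hence, for any $\varepsilon\in(0,1]$,
$$\mathbb P(\text{more than }k\text{ openings})\le e^{-k\varepsilon/C}.\tag{A.9}$$

Finally, for $\alpha=(a,b)$, draw $i\in V_a$ and $j\in V_b$ independently with probabilities proportional to $\omega$, and force the edge $ij$. Then
$$\mathbb EJ_\alpha=\nabla_\alpha f+\mathbb E[f(Z_i)-f_a]-\mathbb E[f(Z_j)-f_b].\tag{A.10}$$
Both bracketed variables have $L^2$ norm at most $\bar Q_\alpha$. We compare such means through
$$|\mathbb EU-\mathbb EU'|\le\mathbb P(U\ne U')^{1/2}\big(\|U\|_{L^2}+\|U'\|_{L^2}\big).\tag{A.11}$$

## Appendix B. Proof of Theorem 4.2

*Step 1: a profile with balanced mean current.* For regular $a$, let $\sigma_{ab}=\sum_{i\in V_a}\mathbb P(Z_i\in V_b)$. These weights are symmetric on regular pairs, since $\mathbb P(Z_i=j\mid G)=\varepsilon R_{ij}$. Considering walks that jump once and then stop, Jensen's inequality gives $\sigma_{ab}\ge\varepsilon w_{ab}/C$ for $a\neq b$. For test functions,
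$$\sum_{\{a,b\}}\sigma_{ab}(y_a-y_b)^2\le\sum_i\mathbb E(y(Z_i)-y_i)^2\le2\,\mathbb E\,y^\top(I-\varepsilon R)y\le2T\bar{\mathcal E}(y).$$

Let $f$ be $\sigma$-harmonic with boundary values $z$. Lemma A.2(i) gives $H\le CT$, so $f$ is a profile. Harmonicity says that $\sum_{i\in V_a}\mathbb Eh_i=0$ for each regular $a$. By (A.4), $\mathbb EJ$ is balanced, so Lemma A.5 applies.

*Step 2: enlarging the population.* Form $G'$ from the model in which every agent is replaced by $n$ copies and $p$ is divided by $n$. The trees, the norm $\|\cdot\|_\star$ and the balanced vectors are unchanged. Appendix A applies to $G'$ with the same $\rho$, $\varepsilon$ and $f$, because $\varepsilon\le L^{-120}\le(2L)^{-110}$.

Couple the walks in (A.10) on $G$ and on $G'$ through the trees. Lemma A.6, (A.9), (A.11) and Lemma A.4 give
$$\|\mathbb EJ'-\mathbb EJ\|_\star\le C\sqrt\rho\,T\big(\|\bar Q\|_\star+\|\bar Q'\|_\star\big)\le C\varepsilon^{19}.$$
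So Lemma A.5 also applies to $G'$, with the balanced vector $\mathbb EJ$.

Let $\iota_i$ indicate that breadth-first search from $i$ finds a stubborn agent or makes $\lceil T\rceil$ openings. Free clusters have fewer than $T$ agents on the event of Lemma A.3. So in both graphs, $|x_i-\iota_i\phi_i|\le\varepsilon^{1/4}$ for all regular $i$, except with probability $2n^{-2}$.

Given the graph, $\iota_i\phi_i^r$ is the mean of $\iota_i$ times the product of $f$ at the ends of $r$ independent $\varepsilon$-walks. Lemma A.6 applies to this exploration with $\ell=C_rT$. Using one uniform root in $V_a$, the average $m_a^{-1}\sum_{i\in V_a}\iota_i\phi_i^r$ has the same mean as its counterpart in $G'$, up to $C_r\rho T^2$. Using two independent roots, its variance is at most $1/m_a+C_r\rho T^2$. Hence $\mathsf M=m_a^{-1}\sum_{i\in V_a}x_i^r$ satisfies
$$\mathbb E|\mathsf M-\mathbb E\mathsf M|+|\mathbb E\mathsf M-\mathbb E\mathsf M'|\le C_r\rho^{1/200}.\tag{B.1}$$

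*Step 3: iteration.* After $k$ enlargements there are $n^{2^k}$ agents, and Assumption 4.1 holds with $\rho_k=\rho n^{1-2^k}$. The errors (B.1) therefore sum to at most $C_r\rho^{1/200}$. It remains to show that $\mathbb E\mathsf M^{(k)}\to\mathbb E\xi_a^r$ as $k\to\infty$, with the original model fixed.

Run simple random walk on $\mathcal T_a$ until it hits a stubborn leaf. By Assumption 4.1(3), from each newly opened vertex it descends directly to such a leaf with probability bounded below by a positive number depending on the model. So it almost surely opens finitely many vertices. It is then either absorbed, or it exhausts a finite tree with no stubborn leaf.

Truncate $r$ such walks after $\ell$ openings and apply Lemma A.6. Letting $k\to\infty$ and then $\ell\to\infty$ gives the required limit. The statement for continuous $F$ follows by polynomial approximation. ∎

## Appendix C. Proof of Proposition 4.5

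We also prove three estimates needed in Appendix D. Put
$$t(u)=\frac u{1+u},\qquad\Phi(u,v)=\frac1{1+1/u+1/v}.$$
In this appendix $\varepsilon\in(0,1]$ is arbitrary. Tie every vertex of $\mathcal S_a$ to ground by a conductance $\varepsilon$, and ground infinity as well. Let $\mathcal C_a^\varepsilon$ be the conductance from the root to ground. It satisfies $\mathcal C^\varepsilon=\varepsilon+\sum_kt(\mathcal C_k^\varepsilon)$, summed over children. By Dirichlet's principle it decreases to $\mathcal C_a$ as $\varepsilon\downarrow0$. Define $\kappa^\varepsilon_{ab}$ using these conductances. We claim that
$$\kappa_{ab}\ge\frac1C,\qquad0\le\kappa_{ab}^\varepsilon-\kappa_{ab}\le C\sqrt\varepsilon,\qquad|\kappa_{ab}-\kappa_{aa}|\le CW_1(\mu_a,\mu_b)^{1/3},\tag{C.1}$$
the last for regular $a,b$.

A supercritical Galton–Watson tree has positive conductance almost surely on survival [21]. The tree $\mathcal S_a$ can be coupled to contain a $\mathrm{Poisson}(1+\gamma)$ tree. This gives the first bound.

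Let $\mathcal S^\circ$ be like $\mathcal S_a$, except that the root uses $d_i$ with $i$ uniform in $V_a$. Biasing by $d_i$ turns $\mathcal S^\circ$ into $\mathcal S_a$. Divide the root recursion by its conductance $\mathcal C^{\circ,\varepsilon}$. Apply the identity $\mathbb E[NF(N-1)]=d\,\mathbb EF(N)$ for $N\sim\mathrm{Poisson}(d)$. With independent copies $u,v$ of $\mathcal C_a^\varepsilon$,
$$1-\mathbb E\frac\varepsilon{\mathcal C^{\circ,\varepsilon}}=c_a\,\mathbb E\frac{t(v)}{u+t(v)}=c_a\,\mathbb E\frac v{u+v+uv}=\frac{c_a}2(1-\kappa^\varepsilon_{aa}).\tag{C.2}$$
The last step symmetrizes in $u$ and $v$.

At $\varepsilon=0$, perform the same calculation on $\{\mathcal C^\circ>0\}$, which has probability $\theta_a$. It gives
$$\theta_a=\frac{c_a}2\,\mathbb E[1-\Phi(u,v);\ u+v>0]=\frac{c_a}2(1-q_a^2-\kappa_{aa}).$$
This is the closed form. For $d_i\equiv c$, the expansion $c=1+\theta/2+\theta^2/3+O(\theta^3)$ gives $c\kappa(c)\sim\theta^3/6$. Proposition 4.5 follows.

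For the second bound in (C.1), take a connected set of $k=\min\{|\mathcal S^\circ|,\lceil\varepsilon^{-1/2}\rceil\}$ vertices containing the root. Send current $1/k$ to ground through each. Thomson's principle gives $1/\mathcal C^{\circ,\varepsilon}\le k+1/(\varepsilon k)$. Also $\mathcal C^{\circ,\varepsilon}\le\varepsilon|\mathcal S^\circ|$. Hence
$$0\le\varepsilon/\mathcal C^{\circ,\varepsilon}-1/|\mathcal S^\circ|\le3\sqrt\varepsilon ,$$
and (C.2) gives $\kappa_{aa}^\varepsilon-\kappa_{aa}\le6\sqrt\varepsilon$. For $u\ge u'$, direct calculation shows that
$$t(v)^2\big(t(u)-t(u')\big)\le\Phi(u,v)-\Phi(u',v)\le t(u)-t(u').$$
Since $\mathbb Et(\mathcal C_a)^2\ge\kappa_{aa}^2$, the left inequality gives $\mathbb E[t(\mathcal C_a^\varepsilon)-t(\mathcal C_a)]\le C\sqrt\varepsilon$. The right inequality then gives the second bound for all $a,b$.

Finally, join the roots $o_a,o_b$ of $\mathcal S_a,\mathcal S_b$ by an edge. For stubborn $b$, take $\mathcal S_b$ to be a single absorbing vertex. By (A.9), the $\varepsilon$-walk visits finitely many vertices. So its probability of stopping in $\mathcal S_a$ is the voltage when the two grounds are held at $1$ and $0$. By the series law,
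$$\kappa_{ab}^\varepsilon=\mathbb P(Z_{o_a}\in\mathcal S_a)-\mathbb P(Z_{o_b}\in\mathcal S_a).\tag{C.3}$$
The offspring laws of $\mathcal S_a$ and $\mathcal S_b$ differ in total variation by at most $W_1=W_1(\mu_a,\mu_b)$. So (A.9) and (C.3) give $|\kappa^\varepsilon_{ab}-\kappa^\varepsilon_{aa}|\le CW_1/\varepsilon$. If $W_1>0$, take $\varepsilon=\min\{1,W_1^{2/3}\}$ to obtain the third bound. ∎

## Appendix D. Proof of Theorem 4.4

Return to $\varepsilon=\rho^{1/50}$. Take $f=\tilde x$ and $I_\alpha=\kappa_\alpha\nabla_\alpha f$. The vector $I$ is balanced by (2.1). Lemma A.2(i) and (C.1) give $H\le C$. To apply Lemma A.5, we show that $\|\mathbb EJ-I\|_\star\le C\sqrt\varepsilon$.

*Step 1: small drift.* On regular communities, let $P_{ab}=c_{ab}/c_a$. This chain is reversible for $\pi_a=m_ac_a$. Put $\bar\Gamma_a=\sum_bc_{ab}(f_a-f_b)^2\le C$, summing over all communities. By (2.1),
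$$\kappa_{aa}c_a(Pf-f)_a=\sum_{b\text{ regular}}c_{ab}(\kappa_{aa}-\kappa_{ab})(f_b-f_a)-\sum_{b\text{ stubborn}}c_{ab}\kappa_{ab}(f_b-f_a).$$
Assumption 4.3, (C.1), and the Cauchy–Schwarz and Hölder inequalities give
$$(Pf-f)_a^2\le C\rho^{2/3}\bar\Gamma_a.\tag{D.1}$$

*Step 2: separating labels from shape.* For $\alpha=(a,b)$, take the joined trees of (C.3). Label their vertices by communities, running $P$ down from each regular root independently of the shape. Call this the *ideal model*.

Compare it with the trees of Lemma A.6, rooted as in (A.10), retaining only community labels. There, a vertex of community $b'$ has a mixed Poisson number of regular children, with mixing law $\mu_{b'}$. Their communities are independent with law $P_{b'\cdot}$. The vertex has a stubborn child with probability at most $C\rho$. So an opening on the side of $a$ can be coupled to the ideal one with error at most $W_1(\mu_a,\mu_{b'})+C\rho$.

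In the ideal model, labels are independent of the shape and the walk, and the $k$th opened vertex has depth less than $k$. By Assumption 4.3 and the triangle inequality, its expected error, given the shape and the walk, is at most $Ck\rho$. The same holds on the side of $b$. By (A.9) and Lemma A.6, each walk in (A.10) agrees with the ideal walk except with probability $C\rho T^2$.

*Step 3: the ideal mean.* For either ideal walk, let $\zeta$ be the value of $f$ at its final vertex minus the value at the root of the tree where it stops. Suppose it stops at depth $k$ on the side of $a$. Then $\zeta$ is the increment of $f$ over $k$ steps of $P$ from $a$. Its conditional second moment is at most $k\sum_{l<k}(P^l\bar\Gamma)_a$. By (D.1), its squared conditional mean is at most $C\rho^{2/3}$ times that quantity.

With the constant of (A.9), put
$$\Theta_a=\sum_{k\ge1}e^{-k\varepsilon/C}\,k\sum_{l<k}(P^l\bar\Gamma)_a\le CT^3,\qquad F_\alpha^2=\Theta_a+\Theta_b,$$
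where $\Theta=0$ on stubborn communities. Then $\|\zeta\|_{L^2}\le F_\alpha$ and $|\mathbb E\zeta|\le C\rho^{1/3}F_\alpha$. Combining (C.3), (A.10) and (A.11) gives
$$|\mathbb EJ_\alpha-\kappa^\varepsilon_\alpha\nabla_\alpha f|\le C\rho^{1/3}F_\alpha+C\sqrt\rho\,T\big(\bar Q_\alpha+|\nabla_\alpha f|+F_\alpha\big).$$

Since $H\le C$, Lemma A.2(ii) gives $\sum_a\pi_ay_a^2(P^l\bar\Gamma)_a\le C(1+l^2)\bar{\mathcal E}(y)$. Summing and using (A.1), we get $\|F\|_\star^2\le CT^5$. Therefore, by (C.1) and Lemma A.4,
$$\|\mathbb EJ-I\|_\star\le C\big(\sqrt\varepsilon+\rho^{1/3}T^3+\sqrt\rho\,T^6\big)\le C\sqrt\varepsilon .$$

*Step 4: conclusion.* Work on the event of Lemma A.5, which includes the bound on the number of anchored agents. The function $f$ minimizes the effective energy. Comparing it with the function that is zero on $V_{\rm r}$ gives
$$\mathcal E(f)\le2\bar{\mathcal E}(f)\le C\sum_am_as_a\le C\rho n_{\rm r}.\tag{D.2}$$
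By (A.4), $\phi$ minimizes $\mathcal E(\phi)+\varepsilon\|\phi-f\|^2$ subject to the boundary values. So $\|h\|^2\le CT\rho n_{\rm r}$, and
$$\sum_{i\in\mathcal A}(x_i-f_i)^2\le2n_{\rm r}\sqrt\varepsilon+2\|h\|^2\le3\rho^{1/100}n_{\rm r}.\qquad∎$$

## Appendix E. Proof of Theorem 4.6

Work on the event of Appendix D. The first bound follows from Proposition 2.2 and Theorem 4.4.

For the second, restrict $M$ to $\mathcal A$, and let $\Sigma$ be the stationary covariance there. Selecting $e$ replaces $X$ by $X-\frac12(\nabla_eX)\mathbf b_e$. Summing over the edges of $G$ that meet $\mathcal A$, we have $\sum_e(\nabla_eX)\mathbf b_e=M(X-x)$. Stationarity therefore gives
$$M\Sigma+\Sigma M=\frac12\sum_e\mathbb E\big[(\nabla_eX)^2\mid G\big]\,\mathbf b_e\mathbf b_e^\top\preceq\frac12M .$$
Thus $u^\top\Sigma u\le1/4$ for every unit eigenvector $u$ of $M$. Taking traces gives $2\operatorname{tr}(M\Sigma)\le\mathcal E(x)+\operatorname{tr}(M\Sigma)$. Hence $\operatorname{tr}(M\Sigma)\le\mathcal E(x)\le\mathcal E(f)$.

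There are $K\le\Delta\rho n_{\rm r}$ regular communities. By Lemma A.3, $\|u\|^2\le L^{25}u^\top Mu$ whenever $u$ is supported on $\mathcal A$ and orthogonal to their indicators. So at most $K$ eigenvalues of $M$ are below $L^{-25}$. With (D.2),
$$\operatorname{tr}\Sigma\le K/4+L^{25}\mathcal E(f)\le CL^{25}\rho n_{\rm r}\le\rho^{1/100}n_{\rm r}.$$
The stationary expectation of $\sum_{i\in\mathcal A}(X_i-\tilde x_i)^2$ equals $\operatorname{tr}\Sigma+\sum_{i\in\mathcal A}(x_i-\tilde x_i)^2$. Opinions are bounded, so convergence in law completes the proof. ∎
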